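\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[comma,square]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lECE}{\ell_2\textnormal{-}\mathrm{ECE}}
\newcommand{\lbinECE}{\ell_2\textnormal{-}\mathrm{binECE}}
\newcommand{\rankECE}{\mathrm{rankECE}}

\title{A Short Proof for Comparing Ranked and Binned\\ Calibration Errors}
\author{Claude}
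\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Expected Calibration Error (ECE) of a probabilistic forecast is usually approximated by binning. Chatterjee and Barber introduced a rank-based alternative, the rankECE, and proved that with $n$ observations it is at least the binned ECE on any $K$ intervals, minus $4K/n$. In this work, we give a short, self-contained proof of their theorem. The gap between ECE and rankECE is an expected sum of squared successive differences, and subtracting the bin means changes at most $K+1$ of these differences. The argument needs no distribution theory for order statistics and no analysis of bin counts, and it covers tied predictions without change. It also reduces the correction to $(K+4)/(2n)$, where the numerator is best possible for every even $K$.
\end{abstract}

\section{Introduction}

A forecast probability can be taken at face value only if events occur as often as it says they will. This requirement, known as calibration, is classical in forecasting \citep{dawid} and is often violated by modern classifiers \citep{guo}. For features $X\in\cX$, a label $Y\in\{0,1\}$ and a predictor $f:\cX\to[0,1]$, write $Z=f(X)$. Calibration of $f$ means that
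\begin{equation}\label{eq:calibration}
\E[Y\mid Z]=Z\quad\text{almost surely}.
\end{equation}
Departures from \eqref{eq:calibration} can be measured by averaging the residuals $Y-Z$ within bins, or by multiplying the residuals of observations whose predictions are adjacent in rank. The main theorem of \citet{cb} says that the second method detects nearly as much miscalibration as the first, or more, whatever the distribution. Our purpose is to simplify its proof.

\subsection{Background and Related Works}

Both methods aim at the quantity $\lECE(f)=\E[(\E[Y\mid Z]-Z)^2]$.

\subsubsection{Binned and ranked approximations to ECE}

A partition of $[0,1]$ into intervals $\cB_1,\ldots,\cB_K$ gives the approximation
\begin{equation}\label{eq:bin}
\lbinECE(f)=\sum_{k=1}^K\P(Z\in\cB_k)\,\E[Y-Z\mid Z\in\cB_k]^2,
\end{equation}
where bins of probability zero are omitted. It is a lower bound on $\lECE(f)$, and it can vanish for a miscalibrated predictor \citep{kumar}. \citet{cb} proposed the measure $\rankECE_n(f)$, recalled in Section~\ref{sec:rank}, and showed in their Theorem~4.1 that
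\begin{equation}\label{eq:CB}
\rankECE_n(f)\ge\lbinECE(f)-\frac{4K}{n}\qquad\text{for all }n\ge2,\ K\ge1.
\end{equation}
That theorem assumes that $Z$ is nonatomic, and their Theorem~F.1 removes the assumption. We know of no other proof of \eqref{eq:CB}.

\subsubsection{Successive differences and random partitions}

Products of responses that are adjacent in rank were used by \citet{gamboa} to estimate Sobol indices, following the correlation coefficient of \citet{chatterjee}. \citet{klein} bound the bias of such estimators under a Lipschitz condition. We draw on two older ideas. One is the relation between lag-one products and the mean square successive difference, a statistic familiar from variance estimation \citep{vonneumann,rice}. The other is that the probability of sharing a cell of a random partition is a positive semidefinite kernel \citep{rahimi,davies}. What we need of each is proved below.

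\subsection{Our Contributions}

We prove \eqref{eq:CB} from one positivity lemma and one deterministic inequality between sums of squares. The proof treats all distributions of $Z$ at once, and it replaces $4K$ by $(K+4)/2$. An example shows that this constant is optimal for even $K$. As a by-product, we obtain a short proof that $\rankECE_n$ vanishes exactly for calibrated predictors, for all $n\ge3$.

Section~\ref{sec:rank} sets up the notation and states the lemma. Section~\ref{sec:compare} contains the theorem, a comparison with the original proof, and the example. Section~\ref{sec:properties} gives two consequences. The complete proof of the lemma and the theorem is in Appendix~\ref{app:main}, and the consequences are proved in Appendix~\ref{app:properties}.

\section{The Rank Measure and Successive Differences}\label{sec:rank}

Let $n\ge2$, and let $(Y_j,Z_j)$, $1\le j\le n$, be independent copies of $(Y,Z)$. As in \citet[Appendix~F]{cb}, ties are broken at random. Put $W_j=(Z_j,U_j)$, where the $U_j$ are i.i.d.\ $\mathrm{Unif}[0,1]$ and independent of the data, and let $W=(Z,U)$ denote a generic copy. The $W_j$ are almost surely distinct. Let $\pi$ be the permutation that sorts them in the lexicographic order $\prec$, and define
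\begin{equation}\label{eq:rank}
\rankECE_n(f)=\E\left[\frac1n\sum_{i=1}^{n-1}\bigl(Y_{\pi(i)}-Z_{\pi(i)}\bigr)\bigl(Y_{\pi(i+1)}-Z_{\pi(i+1)}\bigr)\right].
\end{equation}
When $Z$ is nonatomic, $\pi$ simply sorts the $Z_j$.

For a bounded Borel function $g:[0,1]\to\R$, write $g_i=g(Z_{\pi(i)})$ for $1\le i\le n$, and set $g_0=g_{n+1}=0$. Define
\[
Q_n(g)=\frac1n\,\E\sum_{i=1}^{n-1}g_ig_{i+1},
\qquad
D_n(g)=\frac1{2n}\,\E\sum_{i=0}^{n}(g_{i+1}-g_i)^2.
\]
Expanding the squares and using $\sum_{i=1}^n g_i^2=\sum_{j=1}^n g(Z_j)^2$ gives
\begin{equation}\label{eq:identity}
Q_n(g)+D_n(g)=\E[g(Z)^2].
\end{equation}

Fix a Borel version $\eta:[0,1]\to[0,1]$ of $\E[Y\mid Z=z]$, and let $r(z)=\eta(z)-z$ be the residual function. Given $W_1,\ldots,W_n$, the permutation $\pi$ is fixed and the variables $Y_j-Z_j$ are independent with means $r(Z_j)$. Hence $\rankECE_n(f)=Q_n(r)$. Since $\lECE(f)=\E[r(Z)^2]$, identity \eqref{eq:identity} becomes
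\begin{equation}\label{eq:gap}
\lECE(f)-\rankECE_n(f)=D_n(r).
\end{equation}

Our one lemma, proved in Appendix~\ref{app:lemma}, writes $Q_n$ as an expected sum of squares. Removing the points $W_3,\ldots,W_n$ cuts the ordered set $([0,1]^2,\prec)$ into $n-1$ order intervals, which we call \emph{cells}. Let $\cI_n$ be the collection of cells; for $n=2$ the only cell is the whole set. For a fixed Borel set $I$, put $\nu_g(I)=\E[g(Z)\one\{W\in I\}]$.

\begin{lemma}\label{lem:positive}
For every $n\ge2$ and every bounded Borel function $g$,
\[
Q_n(g)=\frac{n-1}{2}\,\E\sum_{I\in\cI_n}\nu_g(I)^2\ \ge\ 0.
\]
In particular, $D_n(g)\le\E[g(Z)^2]$.
\end{lemma}

\section{Comparing the Ranked and Binned Measures}\label{sec:compare}

We can now state the comparison. Its proof is in Appendix~\ref{app:theorem}.

\begin{theorem}\label{thm:main}
For every distribution of $(X,Y)$, every predictor $f:\cX\to[0,1]$, every partition of $[0,1]$ into $K\ge1$ intervals, and every $n\ge2$,
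\[
\rankECE_n(f)\ge\lbinECE(f)-\frac{K+4}{2n}.
\]
\end{theorem}

Since $(K+4)/2\le 4K$, this contains \eqref{eq:CB}, with or without ties. The reason it holds is brief. Let $e$ be $r$ minus its bin means. The functions $r$ and $e$ have the same successive differences within each bin, so $D_n(r)$ exceeds $D_n(e)$ by at most $O(K/n)$. Lemma~\ref{lem:positive} bounds $D_n(e)$ by $\E[e(Z)^2]$, which is exactly the part of $\lECE(f)$ that binning loses.

\begin{remark}[Relation to the original proof]
Three ingredients come from \citet[Appendix~E.3]{cb}: centering $r$ at its bin means, counting the at most $K-1$ adjacent pairs that lie in different bins, and observing that the expected product at adjacent points is an average of squares.

Their argument works with products, one bin at a time. It conditions on the number of observations in the bin, and then on two surrounding order statistics, in order to apply a Markov property of order statistics \citep[Lemma~1]{gupta}. Centering a product leaves linear terms. These are summed with corrections for the extreme observations in each bin, and a further estimate accounts for bins with fewer than two observations. For ties, the argument is repeated after a distributional transform.

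None of those steps is needed here. Centering leaves differences within a bin unchanged, so no linear terms arise. Positivity is used once, on the whole sample, so bin counts never enter. Finally, Lemma~\ref{lem:positive} uses only that the $W_j$ are i.i.d., distinct and totally ordered, so it needs neither the Markov property nor a separate treatment of ties.
\end{remark}

The following example shows that the constant in Theorem~\ref{thm:main} cannot be lowered when $K$ is even.

\begin{example}\label{ex:sharp}
Let $K$ be even and let $c\in(1/2,1)$. Take $\cB_1=[0,c)$, and split $[c,1]$ into consecutive intervals $\cB_2,\ldots,\cB_K$ of equal length. Let $Z=f(X)=X$ follow the equally weighted mixture of the uniform distributions on $[0,1-c],\cB_2,\ldots,\cB_K$. Set
\[
r(z)=\begin{cases}
c,& z\in[0,1-c],\\
-c,& z\in\cB_k\text{ with }k\text{ even},\\
0,&\text{otherwise}.
\end{cases}
\]
Then $z+r(z)\in[0,1]$, so we may take $Y\mid Z\sim\mathrm{Ber}(Z+r(Z))$. As $r(Z)$ is almost surely constant on each bin, $\lbinECE(f)=\lECE(f)$.

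With probability at least $1-K(1-1/K)^n$, every bin is occupied. On that event the sequence $r_0,\ldots,r_{n+1}$, with consecutive repetitions deleted, is $0,c$ followed by $K/2$ copies of the pair $-c,0$. It has one jump of size $2c$ and $K$ jumps of size $c$. By \eqref{eq:gap},
\[
\lbinECE(f)-\rankECE_n(f)\ge c^2\Bigl(1-K(1-1/K)^n\Bigr)\frac{K+4}{2n}.
\]
Taking $c$ close to $1$ and $n$ large shows that $K+4$ cannot be replaced by any smaller number independent of $n$, even for nonatomic $Z$.
\end{example}

\section{Further Properties of the Rank Measure}\label{sec:properties}

The other basic properties of the population measure follow quickly. The first result, proved in Appendix~\ref{app:limit}, recovers Proposition~3.1 and the population limit in Proposition~3.2 of \citet{cb}.

\begin{corollary}\label{cor:limit}
For every predictor $f$ and every $n\ge2$, we have $0\le\rankECE_n(f)\le\lECE(f)$. Moreover, $\rankECE_n(f)\to\lECE(f)$ as $n\to\infty$.
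\end{corollary}

The second result was obtained for $n\ge4$ in \citet[Theorems~3.1 and~F.1]{cb}. We prove it in Appendix~\ref{app:zero}.

\begin{corollary}\label{cor:zero}
For $n\ge3$, a predictor $f$ is calibrated if and only if $\rankECE_n(f)=0$.
\end{corollary}

\begin{remark}
The condition $n\ge3$ is necessary. Indeed, $\rankECE_2(f)=\frac12(\E[r(Z)])^2$. This vanishes when $Z\sim\mathrm{Unif}[0,1]$ and $Y$ is an independent fair coin, although \eqref{eq:calibration} fails.
\end{remark}

\section{Discussion}

Expressing the error of $\rankECE_n$ through successive differences reduces the comparison with binning to counting the places where the sorted sample changes bin. Theorem~\ref{thm:main} and its corollaries together give all three parts of Theorem~F.1 of \citet{cb}. We have not revisited their concentration bounds or their central limit theorem, which concern the sample statistic. Example~\ref{ex:sharp} settles the constant for even $K$ when $n$ is large relative to $K$. It does not determine the best correction when $K$ is proportional to $n$.

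\appendix

\section{Proof of Lemma~\ref{lem:positive} and Theorem~\ref{thm:main}}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:positive}}\label{app:lemma}

The sum $\sum_{i=1}^{n-1}g_ig_{i+1}$ adds up $g(Z_j)g(Z_k)$ over the unordered pairs $\{j,k\}$ that are adjacent in the sorted sample. The pair $\{1,2\}$ is adjacent exactly when $W_1$ and $W_2$ lie in the same cell. By exchangeability,
\[
nQ_n(g)=\binom n2\,\E\sum_{I\in\cI_n}g(Z_1)\one\{W_1\in I\}\,g(Z_2)\one\{W_2\in I\}
=\binom n2\,\E\sum_{I\in\cI_n}\nu_g(I)^2,
\]
where the second equality holds because $W_1$, $W_2$ and $\cI_n$ are independent. The bound on $D_n(g)$ follows from \eqref{eq:identity}.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:theorem}

For $z\in\cB_k$ let $h(z)=\E[r(Z)\mid Z\in\cB_k]$, with $h=0$ on bins of probability zero, and put $e=r-h$. Both $\E[r(Z)h(Z)]$ and $\E[h(Z)^2]$ equal $\lbinECE(f)$, so
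\begin{equation}\label{eq:pythagoras}
\E[e(Z)^2]=\lECE(f)-\lbinECE(f).
\end{equation}
We claim that for every sample,
\begin{equation}\label{eq:pathwise}
\sum_{i=0}^n(r_{i+1}-r_i)^2\le\sum_{i=0}^n(e_{i+1}-e_i)^2+K+4.
\end{equation}
The terms $i=0$ and $i=n$ on the left are each at most $1$, since $|r|\le1$. If $1\le i<n$ and $Z_{\pi(i)},Z_{\pi(i+1)}$ share a bin, then the $i$th terms of the two sums are equal. Because the bins are intervals, at most $K-1$ indices remain. For these, put $\delta_i=Z_{\pi(i+1)}-Z_{\pi(i)}\in[0,1]$. As $r(z)=\eta(z)-z$ with $0\le\eta\le1$,
\[
(r_{i+1}-r_i)^2\le(1+\delta_i)^2\le1+3\delta_i.
\]
The $\delta_i$ sum to at most $1$, so the total excess is at most $2+(K-1)+3=K+4$, as claimed.

Take expectations in \eqref{eq:pathwise} and divide by $2n$. By \eqref{eq:gap} and Lemma~\ref{lem:positive},
\begin{equation}\label{eq:final}
\lECE(f)-\rankECE_n(f)=D_n(r)\le D_n(e)+\frac{K+4}{2n}\le\E[e(Z)^2]+\frac{K+4}{2n}.
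\end{equation}
Substituting \eqref{eq:pythagoras} proves the theorem.\qed

\section{Proof of results from Section~\ref{sec:properties}}\label{app:properties}

\subsection{Proof of Corollary~\ref{cor:limit}}\label{app:limit}

The two inequalities say that $Q_n(r)\ge0$ and $D_n(r)\ge0$. For the limit, fix $\varepsilon>0$. Continuous functions are dense in $L^2$ of the law of $Z$, and they are uniform limits of step functions. So there is a function $s$, constant on each of finitely many intervals partitioning $[0,1]$, with $\E[(r(Z)-s(Z))^2]\le\varepsilon$. Use these intervals as bins. Bin means minimize squared error, so $\E[e(Z)^2]\le\varepsilon$, and \eqref{eq:final} gives $\limsup_n D_n(r)\le\varepsilon$. Thus $D_n(r)\to0$.\qed

\subsection{Proof of Corollary~\ref{cor:zero}}\label{app:zero}

If $f$ is calibrated, then $r(Z)=0$ almost surely and $Q_n(r)=0$.

Conversely, suppose that $Q_n(r)=0$ for some $n\ge3$. By Lemma~\ref{lem:positive}, almost surely $\nu_r(I)=0$ for every $I\in\cI_n$. The law of $W$ has no atoms, so summing over the cells gives $\E[r(Z)]=0$. Put $G(w)=\E[r(Z)\one\{W\prec w\}]$. The leftmost cell shows that $G$ almost surely vanishes at the smallest of $W_3,\ldots,W_n$. Therefore
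\[
\P\bigl(G(W)\ne0\bigr)^{n-2}=\P\bigl(G(W_j)\ne0\text{ for all }3\le j\le n\bigr)=0,
\]
and so $G(W)=0$ almost surely.

Now take any sample size $N\ge3$. For $I\in\cI_N$, the number $\nu_r(I)$ is a difference of two of the numbers $0,G(W_3),\ldots,G(W_N),\E[r(Z)]$, all of which vanish almost surely. Lemma~\ref{lem:positive} gives $\rankECE_N(f)=0$. Letting $N\to\infty$ in Corollary~\ref{cor:limit} yields $\lECE(f)=0$, which is \eqref{eq:calibration}.\qed

\end{document}
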